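# WHAT SCALING LAW CAN ONLINE SPIKING NEURONS REACH IN WIDE RANDOM NETWORKS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A converted spiking network can wait for its whole input before firing (*accumulate-then-fire*, ATF) or fire while the input is still arriving (*online charge-and-fire*, OCF). Measurements on spiking language models suggest that the online error follows a scaling law only when the window $T$ and the threshold number $m$ are both large. We ask how much of this is forced by causality itself. We study mean-squared output error in infinitely wide networks with Gaussian weights, plain or residual. We optimize over all causal neuron models that see only their own synaptic input and emit one of $q=2m+1$ symbols per step.

With $D$ spiking layers and ReLU, GELU, SiLU or tanh activations, the optimal OCF error is $\Theta(T^{2(D-1)}q^{-2T})$ and the optimal ATF error is $\Theta(q^{-2T})$. The constants depend on the network but not on $T$ or $m$. Every layer after the first therefore costs a factor $T^2$, and no neuron design removes it. The proof rests on a new inequality for causal quantization: Gaussian uncertainties add in amplitude, whereas entropy-power arguments add them in variance.

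For ReLU networks we also find when the error starts to fall. The online window must be of order $D/m^2$, and this suffices up to an additive logarithm. The constant is sharp in the limit of large $D$ and then large $m$. Under ATF a window logarithmic in $D$ is enough.

## 1 INTRODUCTION

A scaling law for quantization says how much error a given bit-width leaves. ANN-to-SNN conversion needs a similar law for its own resources, the time window $T$ and the number of thresholds $m$. Anonymous (2026) measured conversion error on the OPT family and found that the answer depends on when neurons may fire.

**Accumulate-then-fire (ATF).** A neuron that has seen all of its input is a quantizer. With $q=2m+1$ symbols per step it has $q^T$ codewords, so the best mean-squared error should be

$$E_{\rm ATF}\asymp q^{-2T}. \tag{1}$$

**Online charge-and-fire (OCF).** An online neuron commits to each spike while its input is still being revised. The resulting loss is called unevenness error. For rate-coded multi-threshold (MTH) neurons, Anonymous (2026) observed a plateau in $T$ at small $m$ and a power law at large $m$. They explained it by assuming a power law for the representation error and modelling a neuron's input as a constant plus martingale-difference noise.

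Two questions remain. What is the best law that any online neuron can reach? And is a condition on $(T,m)$ a weakness of one neuron or a property of online computation? A model of a single neuron cannot decide either, because the fluctuation that a neuron receives is produced by the earlier layers, and their codes are part of the design.

We answer both questions for infinitely wide random networks, with no assumed noise model and no assumed law. At each fixed depth $D$,

$$E_{\rm OCF}\asymp T^{2(D-1)}\,q^{-2T}. \tag{2}$$

Thus the optimal online error is exponentially small in $T$ and has the ATF exponent. Unevenness is nevertheless the dominant error: for $D\ge2$, the ratio of (2) to (1) grows without bound.

Our contributions are:

- **The optimal online law.** We prove both bounds in (2), uniformly in $T$ and $q$, over all neuron models of Section 3.1 (Theorem 3.1).
- **Amplitude addition.** We determine, up to absolute constants, the least error with which a gradually revealed Gaussian value can be tracked using $q$ symbols per step (Theorem 3.2).
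- **The condition on $(T,m)$.** In ReLU networks with residual branch weight $r$, the critical window is of order $rD/m^2$, up to an additive logarithm. As $D\to\infty$ and then $m\to\infty$, its constant is $\pi\sqrt3/8$ (Theorem 3.4).

## 2 RELATED WORK

**ANN-to-SNN conversion.** Unevenness error was isolated by Bu et al. (2022) and studied further by Hao et al. (2023). Few-spike neurons reach exponential precision by waiting for their complete input (Stöckl & Maass, 2021). Online designs include MTH neurons (Huang et al., 2024), sign-gradient neurons with step-size schedules (Oh & Lee, 2024), differential coding (Huang et al., 2025), and predictive coding (Liu et al., 2026). Our neuron shares with the last three the idea that a spike corrects a running estimate. Oh & Lee (2026) bound the tracking error of leaky neurons, and Yan et al. (2026) analyze firing delays for integrate-and-fire neurons. These results concern particular neurons. They do not bound what an arbitrary online neuron can do.

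**Wide networks.** We use the infinite-width description of Poole et al. (2016), the Hermite expansion of Daniely et al. (2016), and the ReLU kernel of Cho & Saul (2009). Blumenfeld et al. (2019) used the same framework for a trade-off between depth and static quantization, which has no time axis.

**Causal quantization.** The standard lower bounds for tracking a Gaussian process at a finite rate come from sequential rate-distortion theory and the entropy power inequality (Tatikonda et al., 2004; Nair & Evans, 2004). They add variances. Amplitudes are known to add for worst-case bounded disturbances (Nair et al., 2007). We know of no earlier such lower bound for Gaussian disturbances and mean-squared error. Our upper bound uses the cube-root compander of Panter & Dite (1951). It also uses the observation of Khina et al. (2018) that interval quantizers keep the posterior log-concave.

The closest multilayer result is by Domanovitz et al. (2023), who give a linear scheme for a cascade of Gaussian channels with feedback. With $D$ channels of capacity $\log q$, its error has order $T^{D-1}q^{-2T}$, and it advances $q^2-1$ hops per step. Theorem 3.4 has the same order of speed and adds a converse. Theorem 3.1 shows that $q$-ary spikes cannot attain their error: the polynomial factor is squared.

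## 3 TWO REGIMES FOR WIDE SPIKING NETWORKS

Throughout, $G$ is a standard normal variable, logarithms are natural, and $\|\cdot\|_k$ is the $L^k$ norm.

### 3.1 NEURON MODELS AND CONVERSION ERROR

For an input $x\in\mathbb R^n$ with $|x|^2=n$, the analog network is

$$z^0=\frac{W^0x}{\sqrt n},\qquad z^d=\sqrt{1-r}\,z^{d-1}+\sqrt r\,\frac{W^d\phi(z^{d-1})}{\sqrt n},\qquad 1\le d\le D. \tag{3}$$

The weights are independent standard normals and $0<r\le1$. The case $r=1$ is a plain network.

Call $\phi$ *admissible* if it is Lipschitz, $\mathbb E\phi(G)^2=1$, and for some $\gamma>0$ we have $|\phi(x)-\phi(y)|\ge\gamma|x-y|$ on a compact interval $I$ of positive length. ReLU, GELU, SiLU and tanh are admissible after rescaling.

Conversion keeps the weights and the skip path, and replaces each $\phi$ by a spiking neuron. At step $t$ the neuron receives a real input $U_t$, emits a symbol $S_t$, and passes a decoded value $Y_t$ to the weights. Layers act in order within each step. A *neuron model* is any family of measurable rules

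$$S_t=\mathrm{fire}_t(\omega,U_0,\dots,U_t)\in\{1,\dots,q\},\qquad Y_t=\mathrm{decode}_t(\omega,U_0,S_1,\dots,S_t), \tag{4}$$

with $Y_t$ square integrable. Here $q\ge2$, and $\omega$ is an independent private seed. The rules may depend on the layer and on $T,q,D,\phi,r$, but not on the weights.

Step 0 is a free calibration pass: the network input is absent and no symbol is sent. The first layer receives $z^0$ at every step $t\ge1$. The class (4) includes leaky and non-leaky neurons, adaptive thresholds, dithering, and rate, phase and differential codes. An MTH neuron with $m$ signed thresholds has $q=2m+1$.

Given the earlier layers, the terms contributed by a row of $W^d$ are exactly Gaussian. Their covariance is an empirical second-moment matrix, which the infinite-width model replaces by its expectation. **We take that model as our definition.** Start from $Z^0\sim N(0,1)$, $U^0_0=0$, and $U^0_t=Z^0$ for $t\ge1$. Layer $d$ applies (4) to $U^{d-1}$, and

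$$(Z^d,U^d_0,\dots,U^d_T)=\sqrt{1-r}\,(Z^{d-1},U^{d-1}_0,\dots,U^{d-1}_T)+\sqrt r\;\Xi^d. \tag{5}$$

Here $\Xi^d$ is an independent centered Gaussian vector whose covariance is the second-moment matrix of $(\phi(Z^{d-1}),Y_0,\dots,Y_T)$. Define

$$E_{\rm OCF}(T,q,D)=\inf\ \mathbb E\,(Z^D-U^D_T)^2,$$

where the infimum is over the neuron models of all layers jointly.

An ATF neuron chooses one of $q^T$ words after its input is complete. Accordingly, $E_{\rm ATF}(T,q,D)=E_{\rm OCF}(1,q^T,D)$.

### 3.2 THE OPTIMAL LAW

**Theorem 3.1 (Optimal scaling under OCF).** *Let $\phi$ be admissible. In the model (4)–(5) there are $c,C>0$, depending only on $\phi$, $r$ and $D$, such that for all $T\ge1$ and $q\ge2$,*

$$c\,T^{2(D-1)}q^{-2T}\ \le\ E_{\rm OCF}(T,q,D)\ \le\ C\,T^{2(D-1)}q^{-2T}.$$

*In particular, $c\,q^{-2T}\le E_{\rm ATF}(T,q,D)\le C\,q^{-2T}$.*

**Each neuron solves a Gaussian tracking problem.** By (5), a neuron's inputs and its analog pre-activation are jointly Gaussian, whatever the earlier layers do. This leads to the following problem.

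Let $\mathcal F_0\subset\dots\subset\mathcal F_T$ be a filtration, and let $\sigma_0\ge\dots\ge\sigma_T\ge\sigma_{T+1}=0$ be constants. Put $\Delta_t=\sigma_{t-1}^2-\sigma_t^2$. Suppose that

$$Z=M_0+B_1+\dots+B_{T+1},\qquad B_t\sim N(0,\Delta_t),$$

where $M_t=M_0+B_1+\dots+B_t$ is $\mathcal F_t$-measurable and $(B_{t+1},\dots,B_{T+1})$ is independent of $\mathcal F_t$. Thus $\sigma_t$ is the neuron's own uncertainty about $Z$ at step $t$.

A *causal code* is a sequence $S_1,\dots,S_T$ in which $S_t$ is $\mathcal F_t$-measurable and takes at most $q$ values. The receiver knows $\mathcal G_t=\sigma(\mathcal F_0,S_1,\dots,S_t)$.

**Theorem 3.2 (Amplitude addition).** *Let $A_t=\sum_{s=0}^t q^{s-t}\sigma_s$. Every causal code satisfies*

$$\big\|Z-\mathbb E[Z\mid\mathcal G_t]\big\|_2\ \ge\ A_t/50\qquad(0\le t\le T).$$

*There is one causal code for which the left side is at most $CA_t$ for every $t$, where $C$ is an absolute constant.*

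The entropy power inequality gives a lower bound with the $\ell^2$ norm of the terms $q^{s-t}\sigma_s$ in place of their sum. When all the terms are equal, it falls short by a factor of order $\sqrt t$.

The extra loss comes from the edges of the quantization cells. A symbol that carries its full $\log q$ nats must cut the posterior sharply, and later Gaussian increments then blur the cut. A soft cut avoids the blur but wastes part of the symbol. Appendix A shows that every code pays one of these two costs. Appendix B constructs the matching code, and Appendix C derives Theorem 3.1.

**Remark 3.3.** Theorem 3.2 also applies to the source $X_t=aX_{t-1}+w_t$, with $X_0=0$, independent standard normal $w_t$, and $0\le a<q$. Take $Z=X_T$ and $\Delta_t=a^{2(T-t)}$. Since $\sqrt{\Delta_{s+1}}\le\sigma_s\le\sum_{u>s}\sqrt{\Delta_u}$, the best mean-squared error has order $(q-a)^{-2}$ as $T\to\infty$. The sequential rate-distortion bound is only $(q^2-a^2)^{-1}$.

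### 3.3 THE CONDITION ON $(T,m)$

Theorem 3.1 holds the depth fixed. We now let it grow, and take $\phi(z)=\sqrt2\max(z,0)$, which is ReLU with He scaling.

A deep ReLU network has a large output component that does not depend on the input. We therefore measure error against $\nu_D=E_{\rm OCF}(0,q,D)$, the error reachable by calibration alone. Let $T_{\rm OCF}(\varepsilon)$ be the least $T$ with $E_{\rm OCF}(T,q,D)\le\varepsilon\nu_D$, and define $T_{\rm ATF}(\varepsilon)$ likewise.

Let $\delta_q$ be the least mean-squared error of a $q$-level quantizer of $G$. It is classical that $q^2\delta_q\to\kappa:=\pi\sqrt3/2$ (Panter & Dite, 1951; Graf & Luschgy, 2000).

**Theorem 3.4 (The critical window).** *Consider the model (4)–(5) with $\phi(z)=\sqrt2\max(z,0)$, and let $0<\varepsilon<1/2$.*

*(i) There is an absolute constant $C$ such that, for all $D\ge1$, $q\ge2$ and $r\in(0,1]$,*

$$\frac{rD}{256\,q^2}<T_{\rm OCF}(\varepsilon)\le C\Big(\frac{rD}{q^2}+\log\frac{1+rD}{\varepsilon}\Big),\qquad T_{\rm ATF}(\varepsilon)\le1+\frac{C}{\log q}\log\frac{1+rD}{\varepsilon}.$$

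*(ii) There are numbers $\eta_q$, tending to 0 as $q\to\infty$, such that for fixed $r$, $q$ and $\varepsilon$,*

$$\delta_q\le\liminf_{D\to\infty}\frac{T_{\rm OCF}(\varepsilon)}{rD}\le\limsup_{D\to\infty}\frac{T_{\rm OCF}(\varepsilon)}{rD}\le\frac{\kappa+\eta_q}{q^2}.$$

*Moreover, if $v<\delta_q$ is fixed and $T\le vrD$, then $E_{\rm OCF}(T,q,D)/\nu_D\to1$ as $D\to\infty$.*

The proof is in Appendix D.

**Remark 3.5.** With $q=2m+1$, the transition is at $m^2T\approx0.68\,rD$ for large $D$ and then large $m$. Below it, the best online network does asymptotically no better than one that never sees its input. For $m=1$ we have $\delta_3\approx0.19$ (Max, 1960), so a deep plain network needs at least about $0.19D$ steps.

## 4 READING $(T,m)$ SWEEPS

We report no experiments. The theorems concern random networks without attention, so comparisons with language models are qualitative.

**A plateau is unavoidable in deep ReLU networks.** Anonymous (2026) found that longer windows help at large $m$ and do little at small $m$. Theorem 3.4 produces such a plateau for every neuron model. Its length is governed by $m^2T/(rD)$, so two settings with the same rate-code capacity $2mT+1$ can lie on opposite sides of the transition. At the transition, doubling $m$ is worth about as much as quadrupling $T$.

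**A power law in $T$ belongs to the code.** A rate code has only $2mT+1$ decoded values. Theorem 3.1 shows that online operation itself permits exponential decay.

**Optimal OCF does not approach optimal ATF.** Under their assumptions, Anonymous (2026) bound the online error by $1+\eta$ times the representation error for large $T$. That comparison is between two rate codes. Between the best codes, the ratio has order $T^{2(D-1)}$ at every $m$. Equivalently, each layer after the first uses up $\log_qT$ steps of the window, up to a bounded total.

## 5 CONCLUSION

In infinitely wide random networks, causality preserves the exponent of conversion error and multiplies the error by $T^2$ for each layer after the first. In the ReLU case it also imposes a critical window of order $rD/m^2$.

The constants in Theorem 3.1 depend on depth, and we have not identified them. The neuron that attains the bounds chooses its thresholds and decoded values from its own spike history, and we make no claim about its hardware cost. Trained weights, attention, and codes that depend on the weights or span several neurons are outside the model.

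## A AMPLITUDE ADDITION: THE LOWER BOUND

Write $h$ for differential entropy and $J$ for Fisher information. We use de Bruijn's identity and two standard companion facts (Stam, 1959). If $X$ has finite variance and $G$ is independent of $X$, then for $v>0$,

$$\frac{d}{dv}h(X+\sqrt vG)=\tfrac12J(X+\sqrt vG), \tag{6}$$

and $J(X+\sqrt vG)$ is nonincreasing in $v$ and at most $1/v$. We apply these facts to conditional laws and then average.

It suffices to treat $t=T$, since the horizon can be shortened. We may also assume $\sigma_T>0$: otherwise add an independent $N(0,\tau^2)$ variable to $Z$ and let $\tau\to0$ at the end.

Let $p_t$ be the conditional density of $Z$ given $\mathcal G_t$. It is the conditional law of $M_t$ convolved with $N(0,\sigma_t^2)$, so it is smooth and positive. Define

$$\xi_t=\frac{p_t'(Z)}{p_t(Z)},\qquad J_t=\mathbb E\xi_t^2,\qquad V_t=\mathbb E|\xi_t|,\qquad \ell_t=h(Z\mid\mathcal G_t)+t\log q.$$

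We have $V_t=\mathbb E\int|p_t'|\ge2\,\mathbb E\sup p_t$. By Jensen's inequality, $h(Z\mid\mathcal G_t)\ge-\log\mathbb E\sup p_t$. Hence

$$2q^te^{-\ell_t}\le V_t\le\sqrt{J_t}\le1/\sigma_t. \tag{7}$$

**Ambiguous symbols cost entropy.** Let $\mathcal H_t=\sigma(\mathcal G_t,Z)$. Let $\hat S_t$ be a most likely value of $S_t$ given $\mathcal H_{t-1}$, and put $\alpha_t=\mathbb P(S_t\ne\hat S_t)$.

A distribution whose largest atom is $a$ has entropy at least $-\log a\ge1-a$. So the conditional entropy of $S_t$ given $\mathcal H_{t-1}$ is at least $\alpha_t$. The mutual information of $Z$ and $S_t$ given $\mathcal G_{t-1}$ is then at most $\log q-\alpha_t$. That is,

$$\ell_t-\ell_{t-1}\ge\alpha_t\ge0. \tag{8}$$

**Sharp edges cost entropy.** With a fresh $G$, set

$$h_t(v)=h(M_t+\sqrt vG\mid\mathcal G_t),\qquad g_t=h_t(\sigma_t^2/2)+t\log q.$$

Since $h_t(\sigma_t^2)=h(Z\mid\mathcal G_t)$, equation (6) gives

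$$\ell_t-\tfrac12\log2\le g_t\le\ell_t. \tag{9}$$

Conditioning on $S_{t+1}$ lowers a differential entropy by at most $\log q$. Also, $B_{t+1}$ is independent of $\mathcal F_t$. Therefore, for $t<T$,

$$h_{t+1}(\sigma_{t+1}^2/2)\ge h_t\big(\Delta_{t+1}+\sigma_{t+1}^2/2\big)-\log q.$$

The argument of $h_t$ on the right equals $\sigma_t^2/2+\Delta_{t+1}/2$, which is at most $\sigma_t^2$. On $(0,\sigma_t^2]$ the function $h_t$ increases at rate at least $J_t/2$. Hence

$$g_{t+1}-g_t\ge\tfrac14\Delta_{t+1}J_t. \tag{10}$$

**The two costs control the growth of $V_t$.** The density $p_{t-1}$ is the mixture of the densities $p_t$ over the at most $q$ values of $S_t$. Differentiating this finite mixture gives $\mathbb E[\xi_t\mid\mathcal H_{t-1}]=\xi_{t-1}$. So $\zeta_t=\xi_t-\xi_{t-1}$ is a martingale difference, and $\mathbb E\zeta_t^2=J_t-J_{t-1}$.

Given $\mathcal H_{t-1}$, the variable $\zeta_t$ is a mean-zero function of $S_t$. The single value $\hat S_t$ therefore contributes no more to its mean absolute value than all the other values together. Thus

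$$V_t-V_{t-1}\le\mathbb E|\zeta_t|\le2\,\mathbb E\big[|\zeta_t|\,\mathbf 1\{S_t\ne\hat S_t\}\big]\le2\sqrt{\alpha_t\,(J_t-J_{t-1})}. \tag{11}$$

**A block of nearly constant $\ell_t$.** Let $a\le b$ satisfy $\ell_b-\ell_a\le1$. By (8), $\sum_{a<t\le b}\alpha_t\le1$. Summation by parts, with (7), (9) and (10), gives

$$\sum_{a<t\le b}\sigma_t^2(J_t-J_{t-1})=\sigma_b^2J_b-\sigma_a^2J_a+\sum_{a\le t<b}\Delta_{t+1}J_t\le1+4\big(1+\tfrac12\log2\big)<7.$$

Multiply (11) by $\sigma_t$, sum, and apply Cauchy–Schwarz. A second summation by parts yields

$$\sigma_bV_b-\sigma_aV_a+\sum_{a\le t<b}(\sigma_t-\sigma_{t+1})V_t=\sum_{a<t\le b}\sigma_t(V_t-V_{t-1})\le2\sqrt7<6.$$

Since $\sigma_aV_a\le1$, we get $\sum_{t=a}^b(\sigma_t-\sigma_{t+1})V_t\le7$. By (7) and the monotonicity of $\ell_t$,

$$\sum_{t=a}^bq^t(\sigma_t-\sigma_{t+1})\le\tfrac72e^{\ell_b}. \tag{12}$$

**Summing the blocks.** The sets $\{t:k\le\ell_T-\ell_t<k+1\}$, for $k=0,1,\dots$, are intervals that partition $\{0,\dots,T\}$. Apply (12) to each nonempty one. Since $q\ge2$,

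$$\tfrac12q^TA_T\le\sum_{t=0}^Tq^t(\sigma_t-\sigma_{t+1})\le\frac{7/2}{1-e^{-1}}\,e^{\ell_T}\le6e^{\ell_T}.$$

So $e^{h(Z\mid\mathcal G_T)}\ge A_T/12$. The Gaussian maximizes entropy at a given variance, and hence

$$\|Z-\mathbb E[Z\mid\mathcal G_T]\|_2\ge\frac{A_T}{12\sqrt{2\pi e}}\ge\frac{A_T}{50}.\qquad\blacksquare$$

## B AMPLITUDE ADDITION: THE MATCHING NEURON

In this appendix $C$ denotes absolute constants, and point masses count as log-concave.

Log-concavity is preserved by convolution and by conditioning on an interval. If $X$ has a log-concave density $p$ and standard deviation $s$, then $\sup p\le1/s$ and $\mathbb P(|X-\mathbb EX|>us)\le e^{1-u}$ (Lovász & Vempala, 2007).

**The cube-root width.** Put $\mu=\int p^{1/3}$ and $\rho(X)=\mu^{3/2}$, with $\rho=0$ for a point mass. Clearly $\mu\ge(\sup p)^{-2/3}$. Hölder's inequality gives

$$\mu\le\big(\mathbb E(1+|X-\mathbb EX|/s)^4\big)^{1/3}\Big(\int(1+|x|/s)^{-2}dx\Big)^{2/3}\le Cs^{2/3}.$$

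Hence, for log-concave $X$,

$$\mathrm{sd}(X)\le\rho(X)\le C\,\mathrm{sd}(X). \tag{13}$$

A direct computation gives $\rho(G)^2=6\pi\sqrt3=12\kappa$.

**Lemma B.1.** *If $X$ and $N$ are independent and log-concave, then $\rho(X+N)\le\rho(X)+C\,\mathrm{sd}(N)$.*

*Proof.* Center $N$, and write $s=\mathrm{sd}(X)$ and $s'=\mathrm{sd}(N)$. If $s'\ge s$, the claim follows from (13) applied to $X+N$.

Otherwise, let $f=p^{1/3}$. It is unimodal, with total variation $2(\sup p)^{1/3}\le2\mu\sup p\le2\mu/s$. The cube root of the density of $X+N$ at $x$ is $\|f(x-N)\|_3$. We have

$$f(x-N)\le f(x)+\int\mathbf 1\{|x-y|\le|N|\}\,|df|(y),$$

so Minkowski's inequality gives

$$\|f(x-N)\|_3\le f(x)+\int\mathbb P(|N|\ge|x-y|)^{1/3}\,|df|(y).$$

Integrate over $x$ and use the exponential tail of $N$. The result is at most $\mu(1+Cs'/s)$. Raise this to the power $3/2$, and use $s'<s$ and $\rho(X)\le Cs$. ∎

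**Lemma B.2.** *Let $X$ have a log-concave density $p$. Divide the line into $q$ intervals with equal integrals of $p^{1/3}$, and let $S$ be the index of the interval containing $X$. Then*

$$\mathbb E\,\rho(X\mid S)^2=\frac{\rho(X)^2}{q^2},\qquad \mathbb E\,\mathrm{Var}(X\mid S)\le\frac{1+o(1)}{12}\cdot\frac{\rho(X)^2}{q^2},$$

*where $o(1)\to0$ as $q\to\infty$, uniformly in $p$.*

*Proof.* Each cell $j$ satisfies $\mathbb P(S=j)\,\rho(X\mid S=j)^2=(\mu/q)^3$. Summing over $j$ proves the identity. By (13), each cell contributes at most $(\mu/q)^3$ to $\mathbb E\,\mathrm{Var}(X\mid S)$.

Fix $\eta\in(0,1)$, and call a cell flat if $\sup p\le(1+\eta)\inf p$ on it. A flat cell of length $l$ contributes at most $(1+\eta)(\inf p)\,l^3/12\le(1+\eta)(\mu/q)^3/12$.

It remains to count the other cells. The set $\{p<\eta\sup p\}$ consists of two half-lines, which carry at most a fraction $\eta^{1/3}$ of $\mu$. To see this on one side of the mode, take the exponential that equals $\sup p^{1/3}$ at the mode and has fallen by the factor $\eta^{1/3}$ where the half-line begins. By log-concavity, $p^{1/3}$ lies above this exponential up to that point and below it afterwards. So the two half-lines meet at most $\eta^{1/3}q+2$ cells.

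Elsewhere $\log p$ has total variation at most $2\log(1/\eta)$. Hence at most $2\log(1/\eta)/\log(1+\eta)$ further cells are not flat. Let $q\to\infty$ and then $\eta\to0$. ∎

**The neuron.** Let $X_t=M_t-M_0$. At step $t$, form the conditional law of $X_t$ given $S_1,\dots,S_{t-1}$ and divide it as in Lemma B.2. Emit the index $S_t$ of the cell containing $X_t$. If the law is a point mass, emit a fixed symbol.

Each step convolves the conditional law with a Gaussian and then restricts it to an interval. All these laws are therefore log-concave. Put

$$R_t=X_t-\mathbb E[X_t\mid S_1,\dots,S_t],\qquad \psi_t=\|\rho(X_t\mid S_1,\dots,S_t)\|_2.$$

Then $\psi_0=0$, and $\|R_t\|_2\le\psi_t$ by (13).

Apply Lemma B.1 to $X_t=X_{t-1}+B_t$, conditionally on the past symbols, with the two summands in either order. Lemma B.2 and Minkowski's inequality then give

$$\psi_t\le\frac{\psi_{t-1}+C\sqrt{\Delta_t}}{q},\qquad \psi_t\le\frac{\sqrt{12\kappa\Delta_t}+C\psi_{t-1}}{q}. \tag{14}$$

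The first inequality gives

$$\psi_t\le C\sum_{s=1}^tq^{s-1-t}\sqrt{\Delta_s}\le CA_t.$$

Since $\|Z-\mathbb E[Z\mid\mathcal G_t]\|_2\le\sigma_t+\psi_t$, this completes the proof of Theorem 3.2. ∎

**Two bounds for later use.** Set $\Delta_t=0$ for $t\le0$. Iterating (14) and applying Cauchy–Schwarz gives

$$\mathbb ER_t^2\le\sum_{k\ge0}w_k\Delta_{t-k} \tag{15}$$

with either of the following choices of weights:

- **(a)** $w_k=Cq^{-k-2}$, for every $q\ge2$. This uses the first inequality in (14).
- **(b)** $w_k=(\kappa+o(1))\,q^{-2}(C/q)^k$, for all sufficiently large $q$. This uses the second inequality in (14) and the bound $\mathbb ER_t^2\le(1+o(1))\psi_t^2/12$ from Lemma B.2. The $o(1)$ depends only on $q$.

## C FROM ONE NEURON TO THE NETWORK

### C.1 THE LAYER RECURSION

Fix a conversion. Let

$$e^d_t=(\sigma^d_t)^2=\mathrm{Var}(Z^d\mid U^d_0,\dots,U^d_t),$$

so that $e^0=(1,0,0,\dots)$. The output error is at least $e^D_T$.

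Consider layer $d$, and omit the superscript $d-1$ on its inputs. With $\mathcal F_t=\sigma(\omega,U_0,\dots,U_t)$ and $M_t=\mathbb E[Z\mid\mathcal F_t]$, joint Gaussianity puts us in the setting of Theorem 3.2, with $Z\sim N(0,1)$. Define

$$Y_t^*=\mathbb E[\phi(Z)\mid\mathcal G_t],\qquad b_t=\mathbb E(\phi(Z)-Y_t^*)^2.$$

**Lemma C.1.** *We have $e^d_t\ge(1-r)e_t+rb_t$. Suppose that $U_t=M_t$ and $Y_t=Y^*_t$ for all $t$. Then equality holds, and $U^d_t=\mathbb E[Z^d\mid U^d_0,\dots,U^d_t]$ for all $t$.*

*Proof.* By (5), for any coefficients $c_0,\dots,c_t$,

$$\mathbb E\Big(Z^d-\sum_sc_sU^d_s\Big)^2=(1-r)\,\mathbb E\Big(Z-\sum_sc_sU_s\Big)^2+r\,\mathbb E\Big(\phi(Z)-\sum_sc_sY_s\Big)^2.$$

The right side is at least $(1-r)e_t+rb_t$. Gaussian conditional expectations are linear, so the minimum of the left side is $e_t^d$.

Under the extra hypothesis, $\mathbb E(Z-U_t)U_s=0$ and $\mathbb E(\phi(Z)-Y_t)Y_s=0$ for $s\le t$. So $Z^d-U^d_t$ is uncorrelated with $U_0^d,\dots,U^d_t$, and hence independent of them. Both remaining claims follow. ∎

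The *companding conversion* uses the neuron of Appendix B, with $Y_t=Y^*_t$, in every layer. By induction, it attains equality in Lemma C.1 and has output error exactly $e^D_T$. Its rules do not depend on $T$.

Let $\hat\phi_k$ be the coefficients of $\phi$ in the orthonormal Hermite basis. Then $\mathbb E\,\mathrm{Var}(\phi(Z)\mid\mathcal F_t)=H(e_t)$, where

$$H(e)=\sum_{k\ge1}\hat\phi_k^2\big(1-(1-e)^k\big).$$

This function is increasing and concave on $[0,1]$, with $H(0)=0$ and $H(1)=\mathrm{Var}\,\phi(G)>0$. Therefore

$$b_t\ge H(e_t)\ge H(1)\,e_t,\qquad b_0=H(e_0). \tag{16}$$

**Capping the uncertainty.** For any $\tau>0$, we can enlarge the filtration so that $\sigma_t$ becomes $\bar\sigma_t=\min(\sigma_t,\tau)$.

If $\sigma_0\le\tau$, there is nothing to do. Otherwise, let $s\le T+1$ be the first index with $\sigma_s\le\tau$. Using fresh randomness, split $B_s=B'+B''$ into independent centered Gaussians with $\mathrm{Var}\,B''=\tau^2-\sigma_s^2$. Set $\bar{\mathcal F}_t=\sigma(\mathcal F_t,\mathcal F_{s-1},B')$.

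This is again a Gaussian tracking problem, and the original symbols form a causal code for it. Its initial mean $\bar M_0$ has law $N(0,1-\bar\sigma_0^2)$.

### C.2 PROOF OF THEOREM 3.1

Here $c$ and $C$ depend only on $\phi$.

**Upper bound.** Use the companding conversion. Since $\phi$ is Lipschitz, Theorem 3.2 gives $\sqrt{b_t}\le CA_t$. By Lemma C.1,

$$q^t\sigma^d_t\le C\sum_{s=0}^tq^s\sigma^{d-1}_s.$$

Starting from $\sigma^0=(1,0,0,\dots)$ and iterating,

$$q^T\sigma^D_T\le C^D\binom{T+D-1}{D-1}\le C^D(2T)^{D-1}.$$

**A decoder for the pre-activation.** Now take any conversion and any layer. Let $\hat Z_t$ be the point of $I$ at which $\phi$ is closest to $Y^*_t$. On the event $Z\in I$,

$$\gamma|Z-\hat Z_t|\le|\phi(Z)-\phi(\hat Z_t)|\le2|\phi(Z)-Y_t^*|. \tag{17}$$

Cap the uncertainty at some $\tau\le1/2$. Let $\Omega_0$ be the event that $\bar M_0$ lies in the middle third of $I$. Then $\Omega_0\in\bar{\mathcal F}_0$ and $\mathbb P(\Omega_0)\ge c$.

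On $\Omega_0\cap\{Z\notin I\}$ we have $|Z-\bar M_0|\ge|I|/3$, and hence $|Z-\hat Z_t|\le4|Z-\bar M_0|$. The variable $Z-\bar M_0$ is centered Gaussian with variance at most $\tau^2$. So this event contributes at most $Ce^{-c/\tau^2}$ to the $L^2$ norm of $Z-\hat Z_t$.

Apply Theorem 3.2 conditionally on $\Omega_0$, and use (17). This gives

$$\sqrt{b_t}\ge c\sum_{s=0}^tq^{s-t}\min(\sigma_s,\tau)-Ce^{-c/\tau^2}. \tag{18}$$

**Lower bound.** We show by induction on $d\ge1$ that

$$\sigma^d_t\ge c_d\,t^{d-1}q^{-t}\qquad(1\le t\le T), \tag{19}$$

where $c_d\in(0,1]$ depends only on $\phi$, $r$ and $d$.

In the first layer $U_0=0$, so given the seed, $\hat Z_t$ takes at most $q^t$ values. Hence $\mathbb P(|Z-\hat Z_t|\le x)\le q^tx$. Take $x=\mathbb P(Z\in I)/(2q^t)$. With probability at least $\mathbb P(Z\in I)/2$, we then have both $Z\in I$ and $|Z-\hat Z_t|>x$. By (17), $b_t\ge cq^{-2t}$, and Lemma C.1 gives (19) for $d=1$.

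Assume (19) for $d$, and consider layer $d+1$. Let $t\ge4$ be large enough that $t^{d-1}\le2^{t/4}$, and put $\tau=q^{-t/4}$. For $t/2\le s\le t$, the lower bound $c_ds^{d-1}q^{-s}$ is at most $\tau$. So it is also a lower bound for $\min(\sigma_s^d,\tau)$. Moreover $e^{-c/\tau^2}\le C\tau^4=Cq^{-t}$. Thus (18) gives

$$\sqrt{b_t}\ge\big(c\,c_d\,(t/2)^d-C\big)\,q^{-t}.$$

Since $\sigma_t^{d+1}\ge\sqrt{rb_t}$, this proves (19) for $d+1$ and all $t\ge t_0$, where $t_0$ depends only on $\phi$, $r$ and $d$.

For $t<t_0$, equation (16) gives $\sigma^{d+1}_t\ge\sqrt{rH(1)}\,\sigma^d_t$. This suffices after decreasing $c_{d+1}$ by a factor of at most $t_0$.

Taking $d=D$ and $t=T$ proves the lower bound. The ATF statement is the case of one step with alphabet size $q^T$. ∎

## D THE CRITICAL WINDOW

Let $\phi(z)=\sqrt2\max(z,0)$. The arc-cosine kernel (Cho & Saul, 2009) gives

$$H'(e)=1-\frac{\arccos(1-e)}{\pi}\in\Big[1-\frac{\sqrt e}{2},\,1\Big].$$

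So $e-e^{3/2}/3\le H(e)<e$ on $(0,1]$.

By Lemma C.1 and (16), $\nu_0=1$ and $\nu_d=(1-r)\nu_{d-1}+rH(\nu_{d-1})$. Hence $\nu_d$ decreases to 0. Also $\nu_d\ge\nu_{d-1}(1-r\sqrt{\nu_{d-1}}/3)$. Since $(1-x)^{-1/2}\le1+x$ on $[0,1/3]$, this implies $\nu_d^{-1/2}\le\nu_{d-1}^{-1/2}+r/3$. Therefore

$$\nu_D\ge(1+rD)^{-2}. \tag{20}$$

### D.1 LOWER BOUNDS

Fix any conversion, a layer $d$ and a step $t\ge1$. Write $\nu=\nu_{d-1}$. Cap the uncertainty at $\tau=\sqrt\nu$, and put $\bar e_t=\min(e_t,\nu)$ and $\Delta=\bar e_{t-1}-\bar e_t$.

Decompose $Z=M+B+N$ into independent Gaussians, where $M=\mathbb E[Z\mid\bar{\mathcal F}_{t-1}]$ and $M+B=\mathbb E[Z\mid\bar{\mathcal F}_t]$. Then $\mathrm{Var}\,B=\Delta$ and $\mathrm{Var}\,N=\bar e_t$. With $f(u)=\mathbb E\phi(u+N)$,

$$b_t=H(\bar e_t)+\lambda,\qquad\lambda=\mathbb E\big(f(M+B)-Y^*_t\big)^2.$$

Given $\bar{\mathcal F}_{t-1}$, the variable $Y^*_t$ takes at most $q$ values. We bound $\lambda$ from below in two ways, assuming $\Delta>0$.

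**A bound valid in every layer.** For each of the $q$ values, take the point of $[0,\infty)$ at which $f$ is closest to it. The density of $B$ is at most $(2\pi\Delta)^{-1/2}$. So $M+B$ lies within $\sqrt\Delta/(4q)$ of one of these points with probability at most $1/4$. Also $\mathbb P(M+B\ge0)=1/2$, and $f'\ge1/\sqrt2$ on $(0,\infty)$. Hence

$$\lambda\ge\frac14\cdot\frac12\cdot\frac{\Delta}{16q^2}=\frac{\Delta}{128q^2}.$$

**A sharp bound in deep layers.** The derivative $\phi'$ changes only at 0, so

$$|f(M+B)-f(M)-\phi'(M)B|\le\sqrt2\,|B|\;\mathbb P\big(|B|+|N|\ge|M|\ \big|\ M,B\big).$$

By Hölder's inequality, the $L^2$ norm of the right side is at most $\sqrt2\,\|B\|_4\,\mathbb P(|B|+|N|\ge|M|)^{1/4}$. Now $\mathrm{Var}\,M\ge1-\nu$ and $\mathrm{Var}\,B+\mathrm{Var}\,N\le\nu$. So this norm is $o(1)\sqrt\Delta$ as $\nu\to0$, uniformly in $t$ and in the conversion.

Given $\bar{\mathcal F}_{t-1}$, the variable $f(M)+\phi'(M)B$ is Gaussian with variance $\phi'(M)^2\Delta$. Since $\mathbb E\phi'(M)^2=1$, its mean-squared distance from $Y_t^*$ is at least $\delta_q\Delta$. The triangle inequality gives $\lambda\ge(\delta_q-o(1))\Delta$.

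**Propagation through the layers.** Since $H'\le1$, we have $\Delta\ge H(\bar e_{t-1})-H(\bar e_t)$. The two bounds therefore give

$$b_t\ge(1-\beta_d)H(\bar e_t)+\beta_dH(\bar e_{t-1}),$$

which also holds when $\Delta=0$. Here $\beta_d\in[1/(128q^2),1]$ does not depend on $t$ or on the conversion, and $\liminf_d\beta_d\ge\delta_q$.

Let $y^d_t=\min(e^d_t/\nu_d,1)$. This is nonincreasing in $t$, and $y^d_0=1$. By concavity, $H(\bar e_t)\ge y^{d-1}_tH(\nu)$. Lemma C.1 now gives

$$e^d_t\ge\nu_d\,y^{d-1}_t+r\beta_dH(\nu)\,(y^{d-1}_{t-1}-y^{d-1}_t).$$

Put $p_d=r\beta_dH(\nu)/\nu$. Dividing by $\nu_d\le\nu$, we obtain

$$y^d_t\ge(1-p_d)\,y^{d-1}_t+p_d\,y^{d-1}_{t-1},$$

where the truncation at 1 is harmless because the right side is at most 1. We have $p_d\ge r/(256q^2)$ and $\liminf_d p_d\ge r\delta_q$.

Let $K_1,\dots,K_D$ be independent Bernoulli variables with means $p_1,\dots,p_D$. Induction on $d$ gives

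$$E_{\rm OCF}(T,q,D)\ge\nu_D\;\mathbb P(K_1+\dots+K_D\ge T). \tag{21}$$

The sum stochastically dominates a binomial variable with mean $rD/(256q^2)$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas & Buhrman, 1980). So the right side of (21) is at least $\nu_D/2$ whenever $T\le rD/(256q^2)$. This proves the lower bound in Theorem 3.4(i).

If $v<\delta_q$ and $T\le vrD$, Chebyshev's inequality shows that the probability in (21) tends to 1. This proves the lower bound and the last assertion in (ii).

### D.2 UPPER BOUNDS

Use the companding conversion, run for all $t\ge0$. In a given layer, put $\hat M_t=M_t-R_t$, which is $\mathcal G_t$-measurable, and $f(u)=\mathbb E\phi(u+\sigma_tG)$. Then

$$b_t\le H(e_t)+\mathbb E\big(f(M_t)-f(\hat M_t)\big)^2.$$

The function $f$ is nondecreasing, and $f(u)-f(-u)=\sqrt2\,u$. So the two quantities

$$f(M_t)-f(\hat M_t)\qquad\text{and}\qquad f(-\hat M_t)-f(-M_t)$$

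have the same sign and sum to $\sqrt2R_t$. Their squares thus sum to at most $2R_t^2$. The neuron commutes with reflection, so the two squares have the same expectation. Hence $b_t\le e_t+\mathbb ER_t^2$. With (15) and Lemma C.1,

$$e^d_t\le e^{d-1}_t+r\sum_{k\ge0}w_k\big(e^{d-1}_{t-k-1}-e^{d-1}_{t-k}\big). \tag{22}$$

Here we set $e^d_t=e^d_0$ for $t<0$, and (22) then holds for all $t\in\mathbb Z$.

For $z>1$, let $\Phi_d=\sum_{t\in\mathbb Z}z^te^d_t$ and $w(z)=\sum_kw_kz^k$. Multiplying (22) by $z^t$ and summing gives

$$\Phi_d\le\big(1+r(z-1)w(z)\big)\Phi_{d-1}.$$

We have $\Phi_0=z/(z-1)$. Since $e^D_t$ is nonincreasing in $t$, we also have $\Phi_D\ge e^D_T\,z^{T+1}/(z-1)$. Therefore

$$E_{\rm OCF}(T,q,D)\le z^{-T}\exp\big(rD(z-1)w(z)\big). \tag{23}$$

**Part (i).** Take the weights (a) and $z=3/2$, so that $w(z)\le C/q^2$. Then (23) and (20) give the upper bound on $T_{\rm OCF}(\varepsilon)$.

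For ATF, apply (22) at $t=1$ with alphabet size $q^T$. It gives $e^d_1\le e^{d-1}_1+Crq^{-2T}$, so $E_{\rm ATF}\le CrDq^{-2T}$. With (20), this yields the bound on $T_{\rm ATF}(\varepsilon)$.

**Part (ii).** For large $q$, take the weights (b). Then $w$ is finite near 1, and $w(1)=(\kappa+o(1))/q^2$.

Given $v>w(1)$, choose $z>1$ so close to 1 that $v\log z>(z-1)w(z)$. At $T=\lceil vrD\rceil$, the bound (23) is exponentially small in $D$, while $\nu_D\ge(1+rD)^{-2}$. Hence

$$\limsup_{D\to\infty}\frac{T_{\rm OCF}(\varepsilon)}{rD}\le w(1).$$

For the finitely many remaining values of $q$, part (i) supplies a finite $\eta_q$. This completes the proof of Theorem 3.4. ∎
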